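\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Uad}{\mathcal{U}_{ad}}

\begin{document}

\title{A short proof of an infinite horizon sufficient stochastic
maximum principle for regime switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Li, Lv and Zhang proved a sufficient stochastic maximum principle for the
\emph{discounted} control of regime switching diffusions on an infinite horizon.
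They assume Lipschitz, differentiability and growth conditions on the coefficients,
a discount factor above an explicit threshold, and convexity of the Hamiltonian.
We give a simpler proof under the same assumptions, including the unique solvability
of the Hamiltonian system. First, we identify the adjoint equation with the
\emph{Hilbert space adjoint} of the linearized state equation in the discounted
$L^2$ space, so that one forward estimate solves both equations. Then optimality
follows from the definition of an adjoint operator and a pointwise convexity
inequality. The proof needs no backward energy estimate, no approximation by finite
horizon backward equations, and no boundary term at infinity.
\end{abstract}

\noindent\textbf{Keywords:} Infinite horizon, stochastic maximum principle,
regime switching, adjoint operator

\section{Introduction}

A regime switching diffusion is a diffusion whose coefficients are modulated by a
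finite-state Markov chain. Such processes describe markets that alternate between
different conditions. They appear, for instance, in the stock selling problem of
Zhang \cite{Zhang} and in the portfolio selection problem of Zhou and Yin \cite{ZhouYin}.

A sufficient stochastic maximum principle (SMP for short) says that, under a convexity
condition, a control which minimizes the Hamiltonian along its own trajectory is optimal.
For regime switching diffusions on a finite horizon, such a theorem is due to
Donnelly \cite{Donnelly}. On an infinite horizon without switching, Haadem et al.\
\cite{HOP} proved one under a transversality condition, and Maslowski and Veverka
\cite{MV} proved one for sufficiently large discount factors. Ding, Li, Lv and Zhang
\cite[Theorem 4.1]{DLLZ} treated the discounted problem with regime switching.
Their theorem is the subject of this paper.

Most of the work in \cite{DLLZ} concerns the adjoint equation, a backward stochastic
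differential equation (BSDE for short) on $[0,\infty)$. The authors derive a maximal
estimate, a decay property and an energy estimate for its solutions. Following Peng and
Shi \cite{PengShi}, they then construct the solution as a limit of solutions of finite
horizon BSDEs. Optimality comes from It\^o's formula for the product of the state
difference and the adjoint process, a passage to the limit in the boundary term, and
generalized gradients. In \cite{MV} the decay property is avoided by passing to the limit
along a sequence of times, but the product formula remains, and the solvability of the
BSDE is quoted from \cite{PengShi}.

We instead regard the adjoint equation as the transpose of a forward equation. This view
goes back to Bismut \cite{Bismut}. On a finite horizon, Peng \cite{Peng} obtained adjoint
processes from the Riesz representation theorem, and L\"u and Zhang \cite{LuZhang} built
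their transposition method for BSDEs on that theorem. The closest work to ours is that of
Backhoff and Silva \cite[Section 3]{BS}, who describe the adjoints of integration operators
by BSDEs in a finite horizon Brownian setting. On an infinite horizon, Orrieri and Veverka
\cite{OV} solve the adjoint equation by duality combined with approximation, and Hamaguchi
\cite{Hamaguchi} proves a duality principle for Volterra equations in weighted $L^2$ spaces.
Our observation is that the weight $e^{-rt}$ lets the operator argument run on the whole
half-line at once, where it replaces both the backward analysis and the limit at infinity.

The simplification has three parts. Let $S$ be the operator that sends a drift and
martingale integrands to the process they generate. It is bounded in the discounted norms.

(i) The BSDE with a prescribed source $G$ in the discounted $L^2$ space has the unique
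solution $S^{\dagger}G$, where $\dagger$ denotes the Hilbert space adjoint. This one
statement contains the global integrability of the solution and the duality relation
needed for the SMP.

(ii) For a multiplication operator $D$, the linearized state equation is governed by $I-SD$
and the adjoint equation by $(I-SD)^{\dagger}$. For the discount factors allowed in
\cite{DLLZ}, the estimate that bounds the state also inverts $I-SD$, and hence its adjoint.

(iii) The SMP follows by integrating a pointwise inequality, which we read off from
the definition of convexity.

We keep the assumptions (H1)--(H6) of \cite{DLLZ} and use none of the results of that paper.
Beyond elementary stochastic calculus and Hilbert space theory, we quote only It\^o's
existence theorem and the martingale representation theorem. Both also underlie the
original proof.

Section \ref{sec:PF} states the problem and the assumptions. Section \ref{sec:eq} solves the
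state and adjoint equations. Section \ref{sec:SMP} proves the maximum principle, and
Section \ref{sec:end} comments on the scope of the method.

\section{Problem formulation}\label{sec:PF}

On a complete probability space $(\Omega,\cF,\mathbb{P})$, let $W$ be a real Brownian motion.
Let $\alpha$ be an independent right-continuous Markov chain on $\cM=\{1,\ldots,m\}$ with
generator $(q_{ij})$ and a deterministic initial state. Write $\mathbb{F}=\{\cF_t\}_{t\ge0}$
for the augmented filtration of $(W,\alpha)$, so that $\cF_0$ is trivial. For $i\ne j$, let
$N_{ij}(t)$ count the jumps of $\alpha$ from $i$ to $j$ in $(0,t]$, and put
$$
\nu_{ij}(t)=q_{ij}1_{\{\alpha_{t-}=i\}},\qquad
M_{ij}(t)=N_{ij}(t)-\int_0^t\nu_{ij}(s)\,ds.
$$
The martingales $W$ and $M_{ij}$ are pairwise orthogonal, and
$d\langle M_{ij}\rangle(t)=\nu_{ij}(t)\,dt$. We abbreviate
$\sum_{i\ne j}\Gamma_{ij}(t)\,dM_{ij}(t)$ to $\Gamma_t\bullet dM_t$.

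Fix a discount factor $r>0$. We work in two Hilbert spaces. The space $\cH$ consists of
progressively measurable $\R^n$-valued processes. The space $\cV$ consists of triples
$V=(\beta,\gamma,\Gamma)$, where $\beta,\gamma\in\cH$ and $\Gamma=(\Gamma_{ij})_{i\ne j}$
is a family of predictable $\R^n$-valued processes. Their inner products are
$$
(\xi,\xi')=\E\int_0^\infty e^{-rt}\langle\xi_t,\xi'_t\rangle\,dt,\qquad
(V,V')=\E\int_0^\infty e^{-rt}\,V_t\cdot V'_t\,dt,
$$
where
$$
V_t\cdot V'_t=\langle\beta_t,\beta'_t\rangle+\langle\gamma_t,\gamma'_t\rangle
+\sum_{i\ne j}\nu_{ij}(t)\langle\Gamma_{ij}(t),\Gamma'_{ij}(t)\rangle,
\qquad |V_t|^2=V_t\cdot V_t.
$$
Each space contains all such elements of finite norm $\|\cdot\|$, modulo those of norm zero.
In the notation of \cite{DLLZ},
$$
\cH=L_{\mathbb{F}}^{2,-r/2}(0,\infty;\R^n),\qquad
\cV=\cH\times\cH\times M_{\mathbb{F}}^{2,-r/2}(0,\infty;\R^n).
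$$
Constants belong to $\cH$ because $r>0$. The set $\Uad$ of \emph{admissible controls} is
defined like $\cH$, with $\R^k$ in place of $\R^n$.

Let $b,\sigma:\R^n\times\cM\times\R^k\to\R^n$ and $f:\R^n\times\cM\times\R^k\to\R$ be Borel
functions. A control $u\in\Uad$ drives the state equation
\begin{equation}\label{state}
dX_t=b(X_t,\alpha_t,u_t)\,dt+\sigma(X_t,\alpha_t,u_t)\,dW_t,\qquad X_0=x,\quad\alpha_0=i.
\end{equation}
It is called \emph{optimal} if it minimizes over $\Uad$ the cost
$$
J(x,i;u)=\E\int_0^\infty e^{-rt}f(X_t,\alpha_t,u_t)\,dt.
$$

Here are the assumptions of \cite{DLLZ}, with the same numbering. Each inequality is required
for all values of the arguments. We write $b_x,\sigma_x$ for Jacobian matrices, $f_x$ for a
gradient, and $C$ for a finite constant whose value may change.

\begin{itemize}
\item[(H1)] $b$ and $\sigma$ are Lipschitz in $x$ with constants $\kappa_b$ and $\kappa_\sigma$,
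and $|b(0,i,u)|+|\sigma(0,i,u)|\le C(1+|u|)$.
\item[(H2)] $\langle b(x,i,u)-b(x',i,u),x-x'\rangle\le-\kappa_1|x-x'|^2$ for some $\kappa_1\in\R$.
\item[(H3)] $|f(x,i,u)|\le C(1+|x|^2+|u|^2)$.
\item[(H4)] $b$ and $\sigma$ are $C^1$ in $x$. For some $\kappa_B,\kappa_\Sigma>0$ and
$\lambda_b\in\R$, and all $v\in\R^n$,
$$
|b_xv|^2\le\kappa_B|v|^2,\qquad|\sigma_xv|^2\le\kappa_\Sigma|v|^2,\qquad
\langle b_xv,v\rangle\le\lambda_b|v|^2.
$$
\item[(H5)] $f$ is $C^1$ in $x$, and $|f_x(x,i,u)|\le C(1+|x|+|u|)$.
\item[(H6)] $r>\max\{\kappa_\sigma^2-2\kappa_1,\ \kappa_\Sigma+2\lambda_b\}$.
\end{itemize}

The two classical theorems that we quote are the following.

\begin{itemize}
\item[(F1)] \emph{It\^o's existence theorem} (see \cite[Chapter 1, Section 6]{YongZhou}).
Let $\hat b_t(x),\hat\sigma_t(x)\in\R^n$ be progressively measurable for each $x\in\R^n$ and
Lipschitz in $x$, uniformly in $(t,\omega)$. Let $\hat b(0),\hat\sigma(0)$ be square integrable
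on $[0,T]\times\Omega$ for every $T$. Then, for each $X_0\in\R^n$, the equation
\begin{equation}\label{SDE}
dX_t=\hat b_t(X_t)\,dt+\hat\sigma_t(X_t)\,dW_t,\qquad t\ge0,
\end{equation}
has exactly one continuous adapted solution.

\item[(F2)] \emph{Martingale representation} (see \cite{Elliott} and \cite[Theorem 3.2]{DVE}).
Every square integrable $\R^n$-valued $\mathbb{F}$-martingale is a constant plus
$\int_0^t\gamma_s\,dW_s+\int_0^t\Gamma_s\bullet dM_s$, with predictable integrands such that
$(0,\gamma,\Gamma)1_{[0,T]}\in\cV$ for every $T$.
\end{itemize}

Both are usually stated on $[0,T]$. They hold on $[0,\infty)$ because the solution in (F1) and
the integrands in (F2) are unique on each such interval.

\section{Infinite horizon (B)SDEs with Markov chains}\label{sec:eq}

\subsection{Infinite horizon SDEs with Markov chains}

We begin with the usual forward energy estimate (compare \cite[Theorem 3.1]{DLLZ}). We prove it
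for random coefficients, so that it covers both the state equation and its linearization.

\begin{lemma}\label{lem:forward}
Let $\hat b,\hat\sigma$ be as in {\rm(F1)}, with Lipschitz constant $L$ and
$\hat b(0),\hat\sigma(0)\in\cH$. Suppose that, for some constant $\rho<r$ and all $(t,\omega,x)$,
\begin{equation}\label{mono}
2\langle x,\hat b_t(x)-\hat b_t(0)\rangle+|\hat\sigma_t(x)-\hat\sigma_t(0)|^2\le\rho|x|^2.
\end{equation}
Then the solution of \eqref{SDE} belongs to $\cH$, and
$$
\|X\|^2\le C\big(|X_0|^2+\|\hat b(0)\|^2+\|\hat\sigma(0)\|^2\big),
$$
where $C$ depends only on $L$ and $r-\rho$.
\end{lemma}

\begin{proof}
Put $\delta=(r-\rho)/2$. By \eqref{mono} and Young's inequality,
\begin{align*}
2\langle x,\hat b_t(x)\rangle+|\hat\sigma_t(x)|^2-r|x|^2
&\le-2\delta|x|^2+2|x|\big(|\hat b_t(0)|+L|\hat\sigma_t(0)|\big)+|\hat\sigma_t(0)|^2\\
&\le-\delta|x|^2+C\big(|\hat b_t(0)|^2+|\hat\sigma_t(0)|^2\big).
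\end{align*}
Apply It\^o's formula to $e^{-rt}|X_t|^2$ up to $\tau_\ell=\ell\wedge\inf\{t:|X_t|\ge\ell\}$.
The stopped stochastic integral has mean zero and the terminal value is non-negative, so
$$
\delta\,\E\int_0^{\tau_\ell}e^{-rt}|X_t|^2dt
\le|X_0|^2+C\big(\|\hat b(0)\|^2+\|\hat\sigma(0)\|^2\big).
$$
Monotone convergence as $\ell\to\infty$ gives the claim.
\end{proof}

For $V=(\beta,\gamma,\Gamma)\in\cV$, define the \emph{integration operator} $S$ by
$$
(SV)_t=\int_0^t\beta_s\,ds+\int_0^t\gamma_s\,dW_s+\int_0^t\Gamma_s\bullet dM_s.
$$
Its boundedness is a convolution estimate of a standard kind
(compare \cite[Lemma 2.2]{Hamaguchi}).

\begin{lemma}\label{lem:S}
The operator $S:\cV\to\cH$ is bounded. Moreover, $e^{-rt}\E|(SV)_t|^2\to0$ as $t\to\infty$
for each $V\in\cV$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives
$|\int_0^t\beta_s\,ds|^2\le\frac2r\int_0^te^{r(t-s)/2}|\beta_s|^2ds$.
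For the other two integrals, use the It\^o isometry and $1\le e^{r(t-s)/2}$. Hence
$$
e^{-rt}\E|(SV)_t|^2\le C\int_0^te^{-r(t-s)/2}\,e^{-rs}\E|V_s|^2\,ds.
$$
Integration in $t$ proves the first claim, and dominated convergence proves the second.
\end{proof}

\subsection{Infinite horizon BSDEs with Markov chains}

As in \cite{DLLZ}, the \emph{Hamiltonian} is
$$
H(x,i,u,y,z)=\langle b(x,i,u),y\rangle+\langle\sigma(x,i,u),z\rangle+f(x,i,u)-r\langle x,y\rangle,
$$
and the \emph{adjoint equation} is
\begin{equation}\label{adjoint}
dY_t=-H_x(X_t,\alpha_t,u_t,Y_t,Z_t)\,dt+Z_t\,dW_t+\Lambda_t\bullet dM_t,\qquad t\ge0,
\end{equation}
where $H_x=b_x^\top y+\sigma_x^\top z+f_x-ry$.

\begin{definition}
A \emph{solution} of \eqref{adjoint}, or of any BSDE below, is a triple $(Y,Z,\Lambda)\in\cV$
such that $Y$ has a c\`adl\`ag adapted representative satisfying the equation in integral form
on every bounded interval. Uniqueness is understood in $\cV$.
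\end{definition}

Thus membership in $\cV$ takes the place of a terminal condition, as in
\cite[Definition 3.2]{DLLZ}. By Lemma \ref{lem:S}, the operator $S$ has a bounded adjoint
$S^\dagger:\cH\to\cV$, which we now compute. The next lemma is a discounted, regime switching
counterpart of \cite[Proposition 3.1]{BS}.

\begin{lemma}\label{lem:adjoint}
For every $G\in\cH$, the BSDE
\begin{equation}\label{basic}
dY_t=(rY_t-G_t)\,dt+Z_t\,dW_t+\Lambda_t\bullet dM_t,\qquad t\ge0,
\end{equation}
has exactly one solution, namely $(Y,Z,\Lambda)=S^\dagger G$.
\end{lemma}

\begin{proof}
Multiplication by $e^{-rt}$ turns \eqref{basic} into the equivalent equation
\begin{equation}\label{basic2}
e^{-rt}Y_t+\int_0^te^{-rs}G_s\,ds
=Y_0+\int_0^te^{-rs}\big(Z_s\,dW_s+\Lambda_s\bullet dM_s\big).
\end{equation}

\emph{Uniqueness.} By linearity we may take $G=0$. The It\^o isometry then shows that
$$
w(t):=\E|e^{-rt}Y_t|^2=|Y_0|^2+\E\int_0^te^{-2rs}|(0,Z,\Lambda)_s|^2\,ds
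$$
is non-decreasing. Since $\int_0^\infty e^{rt}w(t)\,dt=\|Y\|^2<\infty$, we must have $w\equiv0$.
Thus $(Y,Z,\Lambda)=0$.

\emph{Existence.} By the Cauchy--Schwarz inequality,
\begin{equation}\label{zeta}
\E\Big(\int_0^\infty e^{-rs}|G_s|\,ds\Big)^2\le\frac1r\|G\|^2,
\end{equation}
so $\zeta=\int_0^\infty e^{-rs}G_s\,ds$ is square integrable. By (F2), we can choose
$Y_0,Z,\Lambda$ so that the right-hand side of \eqref{basic2} equals $\E[\zeta\,|\,\cF_t]$.
Define $Y$ by \eqref{basic2}, that is,
\begin{equation}\label{Yformula}
e^{-rt}Y_t=\E\Big[\int_t^\infty e^{-rs}G_s\,ds\,\Big|\,\cF_t\Big].
\end{equation}
Then $P=(Y,Z,\Lambda)$ satisfies \eqref{basic}, and $P1_{[0,T]}\in\cV$ for every $T$.

It remains to identify $P$. Let $V=(\beta,\gamma,\Gamma)\in\cV$ vanish after time $T$.
The square integrable martingale $\mu=S(0,\gamma,\Gamma)$ is constant after $T$, so
$\mu_s=\E[\mu_T\,|\,\cF_s]$ for all $s\ge0$. Therefore
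\begin{align*}
(G,SV)&=\E\int_0^\infty e^{-rs}\Big\langle G_s,\int_0^s\beta_t\,dt+\mu_T\Big\rangle ds\\
&=\E\int_0^T\Big\langle\int_t^\infty e^{-rs}G_s\,ds,\ \beta_t\Big\rangle dt
+\E\big\langle\E[\zeta\,|\,\cF_T],\mu_T\big\rangle\\
&=\E\int_0^Te^{-rt}\,P_t\cdot V_t\,dt.
\end{align*}
The second line uses Fubini's theorem, which \eqref{zeta} justifies. The third uses
\eqref{Yformula} for the first term and the It\^o isometry for the second. Since
$(G,SV)=(S^\dagger G,V)$, the choice $V=(P-S^\dagger G)1_{[0,T]}$ gives $\|V\|=0$.
As $T$ is arbitrary, $P=S^\dagger G$. In particular, $P\in\cV$.
\end{proof}

Linear BSDEs can now be solved by transposing a forward equation.

\begin{theorem}\label{thm:linear}
Let $A,B$ be bounded progressively measurable $\R^{n\times n}$-valued processes. Suppose that,
for some constant $\rho<r$ and all $(t,\omega)$,
\begin{equation}\label{monolin}
2\langle A_tv,v\rangle+|B_tv|^2\le\rho|v|^2,\qquad v\in\R^n.
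\end{equation}
Then, for every $\varphi\in\cH$, there is exactly one solution of
\begin{equation}\label{linear}
dY_t=-\big(A_t^\top Y_t+B_t^\top Z_t+\varphi_t-rY_t\big)dt+Z_t\,dW_t+\Lambda_t\bullet dM_t,
\qquad t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Define a bounded operator $D:\cH\to\cV$ by $D\xi=(A\xi,B\xi,0)$. Its adjoint is
$D^\dagger(Y,Z,\Lambda)=A^\top Y+B^\top Z$. By Lemma \ref{lem:adjoint}, $P\in\cV$ solves
\eqref{linear} if and only if $P=S^\dagger G$ with $G=D^\dagger P+\varphi$. The solutions are
therefore exactly the triples $S^\dagger G$ for which $G\in\cH$ satisfies
$G=D^\dagger S^\dagger G+\varphi$, that is,
$$
(I-SD)^\dagger G=\varphi.
$$
The adjoint of an operator with a bounded inverse is invertible. So it suffices to show that
$I-SD$ has a bounded inverse on $\cH$.

Given $g\in\cH$, substitute $\xi=g+\eta$ in the equation $(I-SD)\xi=g$. It becomes
$\eta=SD(\eta+g)$, which is the forward equation
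$$
d\eta_t=A_t(\eta_t+g_t)\,dt+B_t(\eta_t+g_t)\,dW_t,\qquad\eta_0=0.
$$
For these coefficients, \eqref{mono} is exactly \eqref{monolin}. By (F1) and
Lemma \ref{lem:forward}, there is a unique solution $\eta\in\cH$, and $\|\eta\|\le C\|g\|$.
\end{proof}

\subsection{The associated stochastic Hamiltonian system}

Equations \eqref{state} and \eqref{adjoint} together form the \emph{stochastic Hamiltonian
system}. The statement of the SMP presupposes its unique solvability,
\cite[Theorem 3.7]{DLLZ}, which we now recover.

\begin{theorem}\label{thm:system}
Assume {\rm(H1)--(H6)} and let $u\in\Uad$. The Hamiltonian system has exactly one solution with
$X\in\cH$ and $(Y,Z,\Lambda)\in\cV$. The functions $b,\sigma,f_x$, evaluated along $(X,\alpha,u)$,
belong to $\cH$, and the integral defining $J(x,i;u)$ converges absolutely. Finally,
\begin{equation}\label{decay}
\lim_{t\to\infty}e^{-rt}\,\E\big[|X_t|^2+|Y_t|^2\big]=0.
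\end{equation}
\end{theorem}

\begin{proof}
By (H1), (H2) and (H6), Lemma \ref{lem:forward} applies to \eqref{state} with
$\rho=\kappa_\sigma^2-2\kappa_1$. Hence the unique solution $X$ lies in $\cH$. The growth bounds
in (H1), (H3) and (H5) give the integrability claims. By (H4) and (H6),
Theorem \ref{thm:linear} applies with $(A,B,\varphi)=(b_x,\sigma_x,f_x)(X,\alpha,u)$ and
$\rho=\kappa_\Sigma+2\lambda_b$. This solves \eqref{adjoint} uniquely. The two equations say
that $X-x$ and $Y-Y_0$ lie in the range of $S$, so Lemma \ref{lem:S} gives \eqref{decay}.
\end{proof}

We record \eqref{decay} only because it is part of \cite[Theorem 3.7]{DLLZ}. It is not used below.

\section{Sufficient stochastic maximum principle}\label{sec:SMP}

We can now prove the main theorem of \cite{DLLZ}. The two ingredients are
Lemma \ref{lem:adjoint} and the definition of a convex function.

\begin{theorem}[{Ding, Li, Lv and Zhang \cite[Theorem 4.1]{DLLZ}}]\label{thm:SMP}
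Assume {\rm(H1)--(H6)}. Let $u^*\in\Uad$, and let $(X^*,Y^*,Z^*,\Lambda^*)$ be the solution of
the Hamiltonian system for $u^*$. Suppose that, for $dt\otimes d\mathbb{P}$-almost every
$(t,\omega)$,
\begin{itemize}
\item[\rm(i)] $u_t^*$ minimizes $u\mapsto H(X_t^*,\alpha_t,u,Y_t^*,Z_t^*)$ over $\R^k$;
\item[\rm(ii)] $(x,u)\mapsto H(x,\alpha_t,u,Y_t^*,Z_t^*)$ is convex on $\R^n\times\R^k$.
\end{itemize}
Then $u^*$ is optimal.
\end{theorem}

\begin{proof}
Let $u\in\Uad$ have state $X$. Put $\xi=X-X^*$ and
$$
\Delta\phi_t=\phi(X_t,\alpha_t,u_t)-\phi(X_t^*,\alpha_t,u_t^*),\qquad\phi=b,\sigma,f.
$$
Define
$$
h_t(x,v)=H(x,\alpha_t,v,Y_t^*,Z_t^*)+r\langle x,Y_t^*\rangle,\qquad
G_t=\nabla_xh_t(X_t^*,u_t^*).
$$
By Theorem \ref{thm:system} and (H4), the processes $\Delta b$, $\Delta\sigma$ and
$G=b_x^\top Y^*+\sigma_x^\top Z^*+f_x$ belong to $\cH$. The two state equations give
$\xi=S(\Delta b,\Delta\sigma,0)$. The adjoint equation is \eqref{basic} with this $G$, so
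$(Y^*,Z^*,\Lambda^*)=S^\dagger G$ by Lemma \ref{lem:adjoint}. The definition of $S^\dagger$
now yields
\begin{equation}\label{duality}
(G,\xi)=(Y^*,\Delta b)+(Z^*,\Delta\sigma).
\end{equation}

Fix $(t,\omega)$ where (i) and (ii) hold. Then $h_t$ is convex and $u_t^*$ minimizes
$h_t(X_t^*,\cdot)$. For $\varepsilon>0$, average the points $(X_t,u_t)$ and
$(X_t^*-\varepsilon\xi_t,u_t^*)$ with weights $\frac{\varepsilon}{1+\varepsilon}$ and
$\frac1{1+\varepsilon}$. The average has first component $X_t^*$, so the value of $h_t$ there
is at least $h_t(X_t^*,u_t^*)$. By convexity,
$$
(1+\varepsilon)\,h_t(X_t^*,u_t^*)\le\varepsilon\,h_t(X_t,u_t)+h_t(X_t^*-\varepsilon\xi_t,u_t^*).
$$
Rearranging, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{convex}
\langle G_t,\xi_t\rangle\le h_t(X_t,u_t)-h_t(X_t^*,u_t^*)
=\Delta f_t+\langle Y_t^*,\Delta b_t\rangle+\langle Z_t^*,\Delta\sigma_t\rangle.
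\end{equation}
Every term is integrable against $e^{-rt}dt\otimes d\mathbb{P}$. Integrating and using
\eqref{duality}, we conclude that
\[
J(x,i;u)-J(x,i;u^*)\ge(G,\xi)-(Y^*,\Delta b)-(Z^*,\Delta\sigma)=0.\qedhere
\]
\end{proof}

\begin{remark}
Lemma \ref{lem:adjoint} and Theorem \ref{thm:linear} take over the role played in \cite{DLLZ} by
the Burkholder--Davis--Gundy estimate and the decay property (Lemma 3.3 and Appendix A there),
the backward energy estimate (Lemma 3.4 there), and the Cauchy sequence construction
(Theorem 3.5 there). The finite horizon BSDE theorem quoted in that construction is no longer
needed. Lemma \ref{lem:adjoint} also gives \eqref{duality}, so the product formula and its
boundary term disappear. Apart from multiplication by $e^{\pm rt}$, It\^o's formula is used only
in Lemma \ref{lem:forward}, for a continuous process.

Inequality \eqref{convex} is the classical step in sufficiency theorems of this type; see
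\cite[Chapter 3]{YongZhou}. We include its elementary proof to show that neither generalized
gradients nor differentiability in the control is required.
\end{remark}

\begin{remark}
Under (H1)--(H5), Theorems \ref{thm:system} and \ref{thm:SMP} remain true if (H6) is replaced by
the existence of a constant $\rho<r$ such that
$$
2\langle b_x(x,i,u)v,v\rangle+|\sigma_x(x,i,u)v|^2\le\rho|v|^2\qquad\text{for all }x,i,u,v.
$$
This is a joint monotonicity condition of the kind used in \cite{OV}, and it follows from (H4) and
(H6). To check the claim, note that (H6) served only to verify \eqref{mono} and \eqref{monolin}.
The displayed condition gives \eqref{monolin} directly. It gives \eqref{mono} by Jensen's
inequality, on writing $b(x,i,u)-b(0,i,u)=\int_0^1b_x(\theta x,i,u)x\,d\theta$ and likewise
for $\sigma$.
\end{remark}

\section{Concluding remarks}\label{sec:end}

Under (H1)--(H6), we have derived the sufficient SMP of \cite{DLLZ} and the unique solvability of
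its Hamiltonian system from one forward energy estimate and the computation of one adjoint operator.
The jump martingales of the chain enter only through the It\^o isometry and the representation
theorem.

The method relies on the linearity of the adjoint equation and on the weight $e^{-rt}$. We have
not reproved the results of \cite{DLLZ} on nonlinear BSDEs, on other exponential weights, or on
production planning, since Theorem \ref{thm:SMP} does not depend on them. It would be interesting
to extend the argument to the coefficients of polynomial growth studied in \cite{OV}, for which the
operator $D$ may be unbounded.

\end{document}
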